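\documentclass[letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\err}{\operatorname{err}}

\title{Global Convergence of Least Squares EM\\ without Rotation Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least Squares EM is known to locate a balanced mixture of two log-concave densities from a random start, provided that the densities are rotation invariant. We determine what happens when this assumption is removed. The deciding quantity is the smoothness of the log-density. Suppose that its gradient is $L$-Lipschitz and that the covariance is at most $\sigma^2I$, and put $\kappa=L\sigma^2$. In every dimension, the randomly initialized algorithm converges once the signal-to-noise ratio exceeds $C\kappa\log^2(2\kappa)$. It can fail when the ratio is $c\kappa$.

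Smoothness can be supplied by adding noise to the data. We show that noise at a universal multiple of $\sigma$ makes the algorithm globally convergent for \emph{every} log-concave density, skewed or not, at \emph{every} signal-to-noise ratio. We identify the noise level needed up to a logarithmic factor, and we obtain the optimal statistical error without sample splitting. The analysis rests on an expanding cone of directions. Convexity keeps the cone invariant, and isoperimetry makes it expand.
\end{abstract}

\section{Introduction}

Finite mixtures are usually fitted by the Expectation Maximization (EM) algorithm~\cite{DLR} or one of its variants. The problem is nonconvex, and it is hard to tell when such an iteration finds the true parameter from an uninformed start. For a balanced mixture of two Gaussians it always does~\cite{DTZ,XHM}. One would like to know whether this reflects the special form of the Gaussian density or only its general shape. Log-concave densities are the natural class in which to ask.

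Qian, Zhang and Chen~\cite{QZC} took up this question with \emph{Least Squares EM} (LS-EM), which keeps the exact E-step and uses a weighted average as the M-step. They proved global convergence of the population iteration for rotation invariant log-concave densities. Rotation invariance is essential to their proof, since it confines the iterates to a plane. It is also restrictive. It excludes all skewed densities and, in dimension at least two, all non-Gaussian product densities. Relaxing it was left open in~\cite{QZC}, as were quantitative and finite-sample guarantees in high dimension.

We treat arbitrary log-concave densities. Let $\sigma^2$ bound the covariance of a component, and let $\eta$ be the signal-to-noise ratio (SNR). Our results are as follows.
\begin{enumerate}[leftmargin=7mm]
\item If the log-density has an $L$-Lipschitz gradient, then LS-EM converges from a random start whenever $\eta\ge C\kappa\log^2(2\kappa)$, where $\kappa=L\sigma^2$. For skewed densities we take the start close to the origin (Theorem~\ref{thm:smooth}).
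\item After a simple preprocessing step that adds noise to the data, LS-EM converges globally for every log-concave density. Gaussian noise of standard deviation $s\ge C\sigma\log(2+\eta)/\sqrt{1+\eta}$ suffices, so $s=C\sigma$ works at every SNR (Theorem~\ref{thm:all}). With enough noise, standard EM converges as well (Theorem~\ref{thm:em}).
\item On a single sample, the method reaches the optimal error in a number of iterations that is logarithmic in the sample size at fixed SNR (Theorem~\ref{thm:finite}).
\item The thresholds for LS-EM are sharp up to the logarithms. For an isotropic product density in the plane, the algorithm is trapped with constant probability at every large SNR if $s\le c\sigma/\sqrt\eta$ (Theorem~\ref{thm:lower}).
\end{enumerate}
No constant depends on the dimension or on the density.

\paragraph{Technical Contributions}
Without rotation invariance the iterates move in all $d$ dimensions, and the hyperplane orthogonal to the true parameter is no longer invariant. We therefore follow a line of starting points rather than a single iterate. We show that the Jacobian of the update preserves a narrow cone around the true direction and stretches the vectors in it. Hence at most one point on each such line fails to escape. At high SNR the argument makes no comparison with a Gaussian. Invariance of the cone follows from convexity of the negative log-density. Expansion follows from the Kannan--Lov\'asz--Simonovits (KLS) inequality, recently proved in~\cite{BKL}: an E-step that splits a log-concave cluster must leave a substantial mass of points near its decision boundary.

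\paragraph{Organization}
Section~\ref{sec:setup} describes the model and earlier work, and Section~\ref{sec:algo} the algorithm. Population results are in Section~\ref{sec:analysis} and finite-sample results in Section~\ref{sec:finite}. Section~\ref{sec:lower} gives the counterexample, and Section~\ref{sec:conclusion} lists open problems. Complete proofs are in the Appendix.

\paragraph{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The centered ball of radius $r$ is $B_r$, and $DT$ is the Jacobian of a map $T$. The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are fixed.

\section{Problem Setup}\label{sec:setup}

\subsection{Data Generating Model}

Let $\mathcal F_\sigma$ be the class of all log-concave densities $f=e^{-V}$ on $\R^d$ with mean zero and covariance at most $\sigma^2I$. The data are independent draws from
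\begin{equation}\label{eq:model}
\tfrac12f(x-\beta^*)+\tfrac12f(x+\beta^*),\qquad f\in\mathcal F_\sigma,\quad\beta^*\ne0.
\end{equation}
The SNR is $\eta=|\beta^*|/\sigma$. For $\kappa\ge1$, we call $f$ \emph{$\kappa$-smooth} if $V$ is finite and $\nabla V$ is $(\kappa/\sigma^2)$-Lipschitz.

\paragraph{Examples:}
A product of standard logistic densities is $\kappa$-smooth with $\kappa=\pi^2/6$ in every dimension. A product of centered skew-normal densities of a fixed shape also has bounded $\kappa$. Uniform distributions on convex bodies and products of centered exponentials are log-concave but not $\kappa$-smooth for any $\kappa$.

\subsection{Location Estimation and Global Convergence}

As in~\cite{QZC}, the density $f$ is known and the goal is to estimate $\beta^*$. The loss is
\[
\err(\beta)=\min\{|\beta-\beta^*|,\ |\beta+\beta^*|\}.
\]
We say that an iteration $\beta^{k+1}=M(\beta^k)$ \emph{converges globally} if
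\begin{enumerate}[label=(\alph*),nosep]
\item it converges to $\beta^*$ or $-\beta^*$ from almost every $\beta^0\in B_\sigma$, and
\item every other fixed point or periodic orbit in $\R^d$ is linearly unstable.
\end{enumerate}

\subsection{Convergence of EM and Related Work}

Local convergence of EM was studied in~\cite{BWY}. Global convergence for two Gaussians is due to~\cite{DTZ,XHM}, and Wu and Zhou~\cite{WZ} obtained nearly optimal error from a small random start without sample splitting. Results beyond this case concern special families. These include truncated Gaussians~\cite{NP}, Laplace densities on the line~\cite{BR}, exponential densities~\cite{CD}, and the rotation invariant class of~\cite{QZC}, which is the closest work to ours. Lu and Zhou~\cite{LZ} analyzed Lloyd's algorithm for separated sub-Gaussian mixtures. Spectral methods can cluster separated log-concave mixtures~\cite{AM,KSV}. Our concern is the behavior of the EM iteration itself.

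Annealing and noise injection are familiar ways of helping EM~\cite{UN,OMK}. For Gaussian mixtures at high noise, likelihood maximization resembles moment matching~\cite{KB}, and score-based training resembles the power method~\cite{SCK}. We are not aware of an earlier result that quantifies the noise needed for a non-Gaussian density. Invariant cones are a classical tool of hyperbolic dynamics~\cite{KH}.

\section{The Least Squares EM Algorithm}\label{sec:algo}

Suppose that $f=e^{-V}$ is positive. One population iteration of LS-EM~\cite{QZC} has two steps.
\begin{itemize}[leftmargin=5mm]
\item \textbf{E-step:} Compute the posterior mean of the $\pm1$ label,
\[
t_\beta(x)=\frac{f(x-\beta)-f(x+\beta)}{f(x-\beta)+f(x+\beta)}
=\tanh\frac{V(x+\beta)-V(x-\beta)}2 .
\]
\item \textbf{Least-squares M-step:} With $X$ drawn from~\eqref{eq:model}, move to $M(\beta)=\E[X\,t_\beta(X)]$.
\end{itemize}
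The map $M$ is odd. It is also self-consistent, since
\[
M(\beta^*)=\tfrac12\int x\,[f(x-\beta^*)-f(x+\beta^*)]\,dx=\beta^*.
\]

\subsection{Smoothing the Data}

Given $s>0$, replace each observation $X$, once and for all, by
\[
X-\xi'+sG,\qquad \xi'\sim f,\quad G\sim N(0,I),
\]
where all variables are independent. The term $\xi'$ serves only to remove skewness, and we omit it when $f$ is even. The new data follow~\eqref{eq:model} with the same $\beta^*$ and with a known, even, log-concave density $f_s$. We call LS-EM for this model \emph{$s$-smoothed LS-EM}. The model remains correctly specified, so smoothing introduces no bias. We assume that $f_s$ can be evaluated. For a product density this requires only one-dimensional integrals.

\subsection{Connection to Standard EM}

Standard EM has the same E-step and moves to the maximizer $N(\beta)$ of the concave function
\[
Q(b\mid\beta)=-\tfrac12\E\big[(1+t_\beta(X))V(X-b)+(1-t_\beta(X))V(X+b)\big].
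\]
The maps $M$ and $N$ coincide when $f$ is Gaussian. We define $s$-smoothed standard EM in the same way as above.

\section{Analysis of Least Squares EM}\label{sec:analysis}

\subsection{Smooth Densities}

The first result concerns the original algorithm, with no added noise.

\begin{theorem}[Global Convergence, Smooth Densities]\label{thm:smooth}
There is a universal $C_0\ge1$ such that the following holds. Let $f\in\mathcal F_\sigma$ be $\kappa$-smooth, and suppose that
\[
\eta\ge C_0\,\kappa\log^2(2\kappa).
\]
Let $\beta^0$ be uniform on $B_r$, where $r\le\sigma$.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is even, LS-EM converges globally. For $\delta,\varepsilon\in(0,\frac12)$, with probability at least $1-\delta$,
\[
\err(\beta^k)\le\varepsilon|\beta^*|\qquad\text{for all }k\ge C\log\frac{d\,|\beta^*|}{r\delta\varepsilon}.
\]
\item If $f$ is not even, the probability that LS-EM converges to $\pm\beta^*$ tends to one as $r\to0$.
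\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:high}. Its idea is as follows. Move $\beta$ in a direction $v$ that points from the origin into the cluster at $\beta^*$. A log-concave density decays at least exponentially, so convexity forces $V$ to have a large positive slope along $v$ at nearly every point of that cluster. Nearly all of its soft labels therefore increase. It follows that $DM(\beta)v$ is, up to a negligible error, a positive combination of points of the cluster, and it again points into the cluster.

To see that this vector is long, suppose that the cluster is not yet labelled almost unanimously. By the KLS inequality, either many labels are uncertain or the labels vary quickly with the data point. In both cases they vary much more quickly with $\beta$. Smoothness is what allows the two rates to be compared.

This is our only use of~\cite{BKL}. With the earlier bound of Klartag~\cite{Kla} in its place, the same proof works under the additional condition $\eta\ge C\kappa\log d$.

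\subsection{Arbitrary Densities}

\begin{theorem}[Global Convergence, All Log-Concave Densities]\label{thm:all}
There is a universal $C_1$ such that the following holds. For every $d$, every $f\in\mathcal F_\sigma$ and every $\beta^*\neq0$, $s$-smoothed LS-EM converges globally whenever
\begin{equation}\label{eq:noise}
s\ge C_1\sigma\,\frac{\log(2+\eta)}{\sqrt{1+\eta}}.
\end{equation}
In particular, $s=C_1\sigma$ works for every $\beta^*$. If $\beta^0$ is uniform on $B_r$ with $r\le c\min(\sigma,|\beta^*|)$, and $\delta,\varepsilon\in(0,\frac12)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\err(\beta^k)\le\varepsilon|\beta^*|\qquad\text{for all }k\ge C\Big(1+\frac{s^2}{|\beta^*|^2}\Big)\log\frac{d\,|\beta^*|}{r\delta\varepsilon}.
\end{equation}
\end{theorem}

When the smoothed mixture is well separated, Theorem~\ref{thm:smooth} applies. Otherwise we compare the update with the Gaussian one. In high dimension $f_s$ can be almost singular with respect to $N(0,s^2I)$, so the comparison cannot go through a distance between distributions. We instead bound the difference of the two updates together with three derivatives. Self-consistency makes this difference vanish to third order at the origin, which is what is needed as $\eta\to0$. The comparison also applies to the exact M-step.

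\begin{theorem}[Standard EM]\label{thm:em}
Let $f\in\mathcal F_\sigma$ and $s\ge\max(C_1\sigma,|\beta^*|)$. Then $s$-smoothed standard EM converges to $\pm\beta^*$ from almost every point of $B_\sigma$. With the initialization of Theorem~\ref{thm:all}, it satisfies~\eqref{eq:rate}.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:low}.

\section{Finite Sample Analysis}\label{sec:finite}

Let $X^1,\dots,X^n$ be the smoothed observations, with $s=C_1\sigma$. The sample update is
\[
\widehat M(\beta)=\frac1n\sum_{i=1}^nX^i\,t_\beta(X^i),
\]
and the same sample is used in every iteration.

\begin{theorem}[Finite Sample]\label{thm:finite}
Let $f\in\mathcal F_\sigma$ and $\delta\in(0,\frac12)$, and suppose that
\[
n\ge Cd\,(\eta^{-4}+\eta^6)\log^3(n/\delta).
\]
Let $\beta^0$ be uniform on $B_r$, independently of the data, with $r\le c\min(\sigma,|\beta^*|)$. With probability at least $1-\delta$, the iterates of $\widehat M$ satisfy
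\[
\err(\beta^k)\le C\sigma\max\Big(1,\frac1\eta\Big)\sqrt{\frac{d}{n\delta}}
\qquad\text{for all }k\ge C(1+\eta^{-2})\log\frac{n\sigma}{r\delta}.
\]
\end{theorem}

For fixed $\delta$ the error is of optimal order. When $\eta\le1$ it matches the minimax rate for Gaussian components, and $n\gtrsim d/\eta^4$ is necessary for any nontrivial estimate~\cite{WZ}. When $\eta\ge1$ it matches the rate for labelled data. Smoothing therefore costs only a constant factor in the worst-case error. We have not optimized the power $\eta^6$.

The proof is in Appendix~\ref{app:finite}. The cone condition survives small perturbations of the Jacobian, so it can be applied directly to $\widehat M$. This is why no sample splitting is needed.

\section{Necessity of Smoothness}\label{sec:lower}

\begin{theorem}[Failure Below the Threshold]\label{thm:lower}
Let $d=2$ and $f(x)\propto\one\{|x_1|\le1\}e^{-\sqrt6|x_2|}$, which has covariance $\sigma^2I$ with $\sigma^2=1/3$. Let $\beta^*=(1/5,h)$ with $h>0$. Suppose that $\eta\ge C$ and $0<s\le c\sigma/\sqrt\eta$. If $\beta^0$ is uniform on $B_\sigma$, then with probability at least $1/100$ the iterates of $s$-smoothed LS-EM satisfy
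\[
\err(\beta^k)\ge|\beta^*|/5\qquad\text{for all }k\ge1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The sharp edges of the first coordinate overrule the large separation in the second. If $\beta_1$ has the wrong sign, the E-step mislabels exactly enough points to confirm that sign.

The density $f_s$ here is even, isotropic and infinitely differentiable. Thus rotation invariance cannot simply be deleted from the theorem of~\cite{QZC}, however large the SNR. Taking $s=c\sigma/\sqrt\eta$ gives $\kappa\le C\eta$. Hence the conditions in Theorems~\ref{thm:smooth} and~\ref{thm:all} are sharp up to their logarithmic factors as $\eta\to\infty$. Taking $\eta$ constant shows that a noise level that works for all $\beta^*$ must be at least $c\sigma$.

\section{Conclusion}\label{sec:conclusion}

For general log-concave densities, the convergence of LS-EM is decided by comparing the SNR with the smoothness of the log-density. A universal amount of added noise always suffices. Several questions remain. There is a logarithmic gap between our upper and lower bounds. For skewed densities without preprocessing, we have treated only small initializations and given no rate. For standard EM we do not know the smallest sufficient noise level. Unequal weights and more than two components are not covered.

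\appendix

\section{Notations and Properties of Log-concave Distributions}

Throughout the Appendix we write $z=\beta^*$ and rotate so that $z=ae_1$ with $a>0$. A vector $v$ has first coordinate $v_1$ and component $v_\perp$ orthogonal to $e_1$.

Log-concavity is preserved by marginals and convolution. Let $\xi\sim f\in\mathcal F_1$. For unit vectors $u$ and $x\ge0$, we have~\cite[Lemma 5.7]{LV}
\begin{equation}\label{eq:tail}
\P(|\langle u,\xi\rangle|\ge x)\le e^{1-x}.
\end{equation}
By~\cite[Theorem 1.1]{BKL}, the Poincar\'e constant of $f$ is bounded by a universal constant. For log-concave measures this is equivalent to Cheeger's inequality~\cite{Mil}. Thus, for every Lipschitz function $\phi$,
\begin{equation}\label{eq:kls}
\E|\phi(\xi)-\E\phi(\xi)|\le C\,\E|\nabla\phi(\xi)|.
\end{equation}
If $V$ is convex and $\nabla V$ is $L$-Lipschitz, then~\cite[Theorem 2.1.5]{Nes}
\begin{gather}
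0\le V(x+y)-V(x)-\langle\nabla V(x),y\rangle\le L|y|^2/2,\label{eq:quad}\\
|\nabla V(x+y)-\nabla V(x)|^2\le L\langle\nabla V(x+y)-\nabla V(x),y\rangle.\label{eq:coco}
\end{gather}

\begin{lemma}[Increments of the Potential]\label{lem:incr}
Let $\xi\sim f\in\mathcal F_1$, let $\nabla V$ be $L$-Lipschitz, and put $W(y)=V(\xi+y)-V(\xi)$. For every $y$,
\[
\E e^{\langle\nabla V(\xi),y\rangle}\le e^{L|y|^2/2},\qquad
\E e^{W(y)}\le e^{L|y|^2},\qquad
\P\big(W(y)\le|y|/4\big)\le4e^{-|y|/8}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:quad}, $f(x)e^{\langle\nabla V(x),y\rangle}\le e^{L|y|^2/2}f(x-y)$. Integration gives the first bound, and~\eqref{eq:quad} then gives the second.

For the third, note that $\E e^{-W(y)/2}=\int\sqrt{f(x)f(x+y)}\,dx$. By~\eqref{eq:tail}, the half-space $\{\langle x,y\rangle\le-|y|^2/2\}$ has mass at most $e^{1-|y|/2}$ under $f$. Its complement has mass at most $e^{1-|y|/2}$ under $f(\cdot+y)$. Applying Cauchy--Schwarz on each part gives $\E e^{-W(y)/2}\le4e^{-|y|/4}$. Markov's inequality finishes the proof.
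\end{proof}

\section{Escape along an Expanding Cone}

\begin{lemma}[Escape]\label{lem:escape}
Let $\cB=\{|\beta_1|\le b,\ |\beta_\perp|\le b'\}$ and $\cC=\{v:|v_\perp|\le\theta v_1\}$, where $b,b',\theta>0$, and let $\lambda>1$. Let $T$ be $C^1$ near $\cB$, and assume:
\begin{enumerate}[label=(E\arabic*),nosep,leftmargin=12mm]
\item $|T(\beta)_\perp|\le b'$ for all $\beta\in\cB$;
\item if $\beta,T(\beta)\in\cB$ and $v\in\cC$, then $DT(\beta)v\in\cC$ and $(DT(\beta)v)_1\ge\lambda v_1$.
\end{enumerate}
Let $\cB_k=\{\beta:\beta,T(\beta),\dots,T^k(\beta)\in\cB\}$. If $\beta^0$ is uniform on $B_r$, then
\[
\P(\beta^0\in\cB_k)\le2b\lambda^{-k}\sqrt d/r.
\]
Moreover, $\bigcap_k\cB_k$ is a null set, and every periodic orbit in it is linearly unstable.
\end{lemma}

\begin{proof}
We first note an elementary fact.
\begin{quote}
$(*)$ If $\phi$ is $C^1$ on an interval and $\phi'>0$ wherever $|\phi|\le b$, then $\{|\phi|\le b\}$ is an interval.
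\end{quote}
Indeed, such a function cannot return to the level $b$ from above, and it cannot leave the level $-b$ downwards.

Fix $y\perp e_1$. Put $\gamma_k(x)=T^k(y+xe_1)$ and $I_k=\{x:y+xe_1\in\cB_k\}$. We claim that $I_k$ is an interval, possibly empty, on which $\gamma_k'\in\cC$ and $(\gamma_k')_1\ge\lambda^k$. This is clear for $k=0$. Assume it for $k$. By (E1),
\[
I_{k+1}=\{x\in I_k:|\gamma_{k+1}(x)_1|\le b\}.
\]
On this set (E2) gives $\gamma_{k+1}'\in\cC$ and $(\gamma_{k+1}')_1\ge\lambda^{k+1}$. By $(*)$ the set is an interval, which proves the claim.

Since $|(\gamma_k)_1|\le b$ on $I_k$, the length of $I_k$ is at most $2b\lambda^{-k}$. The volume of a central section of $B_r$ is at most $\sqrt d/r$ times the volume of $B_r$. Fubini's theorem now gives the probability bound and shows that $\bigcap_k\cB_k$ is null. At a point of this set, $|DT^k(\beta)e_1|\ge\lambda^k$ for all $k$, which proves instability.
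\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:high}

Scale so that $\sigma=1$. Then $a=\eta$, and $\nabla V$ is $L$-Lipschitz with $L=\kappa\ge1$. The function $x/\log^2x$ is increasing for $x\ge e^2$. Hence, by taking $C_0$ large, we can make both $a$ and $a/(L\log^2a)$ exceed any prescribed universal constant. In particular, with $R=20\log a$, we may assume that $128LR^2\le a$. Define
\begin{gather*}
\cD=\{|\beta_1|\le a+2,\ |\beta_\perp|\le2\},\qquad \cC=\{v:|v_\perp|\le Rv_1/a\},\\
\cB=\{\beta\in\cD:|\beta_1|\le a/2\},\qquad \cD_+=\{\beta\in\cD:\beta_1\ge a/2\}.
\end{gather*}
Lemma~\ref{lem:incr} gives
\begin{equation}\label{eq:W}
\begin{aligned}
\P(W(y)\le|y|/4)&\le4e^{-a/16}&&\text{if }|y|\ge a/2,\\
\P(W(y)\ge a/16)&\le e^{-a/32}&&\text{if }|y|\le2R.
\end{aligned}
\end{equation}

Let $\xi\sim f$, and abbreviate
\[
t=t_\beta(z+\xi),\qquad\omega=1-t^2,\qquad g_\pm=\nabla V(\xi+z\pm\beta),\qquad M_f(\beta)=\E[(z+\xi)t].
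\]
With $\check f(x)=f(-x)$, reflecting the second cluster shows that
\begin{equation}\label{eq:split}
M=\tfrac12(M_f+M_{\check f}).
\end{equation}
In particular $M=M_f$ when $f$ is even. Since $\nabla V$ is Lipschitz and $\xi$ has all moments, $M_f$ is $C^1$, and
\begin{equation}\label{eq:jac}
DM_f(\beta)v=\E[(z+\xi)\,\omega H],\qquad H=\tfrac12\langle g_++g_-,v\rangle.
\end{equation}
For $\beta\in\cD$ we have $|g_\pm-\nabla V(\xi)|\le3La$. By Lemma~\ref{lem:incr} and $L\le a$, it follows that
\begin{equation}\label{eq:H}
\|H\|_4\le Ca^2|v|.
\end{equation}
The next two lemmas do not assume that $f$ is even.

\begin{lemma}[Expanding Cone]\label{lem:cone}
Let $\beta\in\cB$ and $v=z+e$, where $e\perp z$ and $|e|\le R$. There is a number $m\ge0$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $|DM_f(\beta)v-mz|\le8m\log a+2$;
\item if $|\E t|\le2/3$, then $m\ge8$.
\end{enumerate}
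In addition, the derivative of $\beta\mapsto\E t$ along $v$ is at least $-1$.
\end{lemma}

\begin{proof}
\emph{Step 1: nearly all labels move in the same direction.}
Write $\beta=\tau z+\beta_\perp$ with $|\tau|\le1/2$. The vectors
\[
y_\pm=z\pm\beta-(1\pm\tau)v=\pm\beta_\perp-(1\pm\tau)e
\]
have norm at most $2R$, whereas $|z\pm\beta|\ge a/2$. By~\eqref{eq:W}, there is an event $\cE$ with $\P(\cE^c)\le10e^{-a/32}$ on which $W(z\pm\beta)\ge a/8$ and $W(y_\pm)\le a/16$. Convexity gives
\[
(1\pm\tau)\langle g_\pm,v\rangle\ge W(z\pm\beta)-W(y_\pm).
\]
Hence
\begin{equation}\label{eq:pos}
\langle g_\pm,v\rangle\ge a/24\quad\text{and}\quad H\ge a/24\qquad\text{on }\cE.
\end{equation}
Set $m=\E[\omega H\one_\cE]\ge0$. By~\eqref{eq:H}, $\|H\|_4\le Ca^3$. The derivative of $\E t$ along $v$ is therefore
\[
\E[\omega H]\ge m-Ca^3e^{-a/64}\ge-1.
\]

\emph{Step 2: invariance.}
By~\eqref{eq:jac},
\[
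DM_f(\beta)v-mz=\E[\xi\,\omega H\one_\cE]+\E[(z+\xi)\,\omega H\one_{\cE^c}].
\]
Test both terms against a unit vector $u$. By H\"older's inequality, the second contributes at most $Ca^4e^{-a/64}\le1$. In the first, the weight $\omega H\one_\cE$ is nonnegative, so the event $|\langle u,\xi\rangle|\le8\log a$ contributes at most $8m\log a$. By~\eqref{eq:tail}, its complement contributes at most
\[
\|\langle u,\xi\rangle\|_4\,\|H\|_4\,\P(|\langle u,\xi\rangle|>8\log a)^{1/2}\le Ca^3a^{-4}\le1.
\]
This proves (i).

\emph{Step 3: expansion.}
We have $2\beta=2\tau v+2(\beta_\perp-\tau e)$, and the last term has norm at most $2R$. On $\cE$, inequality~\eqref{eq:pos} gives $|\langle g_+-g_-,v\rangle|\le2H$. Thus~\eqref{eq:coco} yields
\[
|g_+-g_-|^2\le L\langle g_+-g_-,2\beta\rangle\le2LH+2LR\,|g_+-g_-|.
\]
Using $H\ge a/24$ and $128LR^2\le a$, we obtain
\[
|g_+-g_-|\le\sqrt{2LH}+2LR\le12H\sqrt{L/a}\qquad\text{on }\cE.
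\]
The gradient of $t$ with respect to $\xi$ is $\frac12\omega(g_+-g_-)$. Its norm is at most $6\omega H\sqrt{L/a}$ on $\cE$, and it is at most $L|\beta|\le a^2$ everywhere. Also, $\omega\le24\,\omega H/a$ on $\cE$. Since $1-|t|\le\omega$, inequality~\eqref{eq:kls} gives
\[
1-|\E t|\le\E\omega+\E|t-\E t|\le Cm\sqrt{L/a}+Ca^2e^{-a/32}.
\]
If $|\E t|\le2/3$, it follows that $m\ge c\sqrt{a/L}\ge8$.
\end{proof}

\begin{lemma}[Local Contraction]\label{lem:local}
$\|DM_f(\beta)\|\le1/8$ for all $\beta\in\cD_+$.
\end{lemma}

\begin{proof}
Write $\beta=\tau z+\beta_\perp$ with $1/2\le\tau\le1+2/a$, and put $\theta=(1-\tau)_+/(1+\tau)\le1/3$. Then
\[
z-\beta=\theta(z+\beta)+(1-\theta)y
\]
for a vector $y$ with $|y|\le\frac32(2+\frac83)=7$. By convexity and~\eqref{eq:W}, with probability at least $1-5e^{-a/32}$,
\[
W(z+\beta)-W(z-\beta)\ge(1-\theta)\big(W(z+\beta)-W(y)\big)\ge\tfrac23\Big(\frac{3a}8-\frac a{16}\Big)\ge\frac a5.
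\]
On this event $\omega\le4e^{-a/5}$. Hence $\|\omega\|_2\le Ce^{-a/64}$. By~\eqref{eq:jac}, \eqref{eq:H} and H\"older's inequality, $\|DM_f(\beta)\|\le Ca^3e^{-a/64}\le1/8$.
\end{proof}

We state the consequences for any map close to $M$, so that they also cover the sample update.

\begin{proposition}\label{prop:high}
Let $T$ be an odd $C^1$ map with $\|DT-DM\|\le1/(2a)$ on $\cD$. Then $T(\cD)\subseteq\cD$, $T(\cD_+)\subseteq\cD_+$, and
\begin{equation}\label{eq:contr1}
|T(\beta)-z|\le\tfrac14|\beta-z|+|T(z)-z|\qquad(\beta\in\cD_+).
\end{equation}
If $f$ is even, then (E1) and (E2) hold on $\cB$ with the cone $\cC$ and $\lambda=2$.
\end{proposition}

\begin{proof}
We have $M_f(\beta)=z\,\E t+\E[\xi t]$ with $|\E[\xi t]|\le1$, and likewise for $\check f$. Since $T(0)=M(0)=0$, we also have $|T(\beta)-M(\beta)|\le|\beta|/(2a)\le1$ on $\cD$. Hence $T(\cD)\subseteq\cD$, which includes (E1).

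On the convex set $\cD_+$, Lemma~\ref{lem:local} and~\eqref{eq:split} give $\|DT\|\le1/4$. This proves~\eqref{eq:contr1}. As $M(z)=z$, the right side of~\eqref{eq:contr1} is less than $a/2$. So $\cD_+$ is invariant.

Now let $f$ be even and $\beta,T(\beta)\in\cB$. Then $a|\E t|\le a/2+2$, so $|\E t|\le2/3$. Every nonzero vector of $\cC$ is a positive multiple of some $v$ as in Lemma~\ref{lem:cone}. For such $v$,
\begin{equation}\label{eq:image}
DT(\beta)v=mz+\zeta,\qquad m\ge4,\qquad|\zeta|\le8m\log a+3\le9m\log a.
\end{equation}
The first coordinate of this vector is at least $ma/2\ge2v_1$. Its orthogonal part has norm at most $9m\log a<(R/a)(ma/2)$. Thus it lies in the interior of $\cC$, and (E2) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Take $T=M$. Every trajectory lies in $\cD$ after one step, and $B_1\subseteq\cB$. Once a trajectory is in $\cD\setminus\cB$, it stays in $\cD_+$ or in $-\cD_+$. By~\eqref{eq:contr1}, its error then shrinks by a factor of four at each step. If $f$ is even, Lemma~\ref{lem:escape} gives all of (i).

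For (ii), let $\beta\in\cB\cap\cC$, so that $\beta=\tau v$ with $0\le\tau\le1/2$ and $v$ as in Lemma~\ref{lem:cone}. Integrating the last assertion of that lemma from the origin shows that $\E t\ge-1/2$ for both $f$ and $\check f$. If also $M(\beta)\in\cB$, then by~\eqref{eq:split} the average of these two expectations is at most $1/2+1/a$. So one of them lies in $[-1/2,2/3]$. Averaging Lemma~\ref{lem:cone} over $f$ and $\check f$ gives~\eqref{eq:image} at $\beta$, for every direction in $\cC$.

Now apply $(*)$ to the first coordinate of $M$ on the segment from $0$ to $\beta$. It shows that if $M(\beta)\in\cB$, then the whole segment is mapped into $\cB$. Integrating~\eqref{eq:image} along the segment gives $M(\beta)\in\cC$ and $M(\beta)_1\ge2\beta_1$. Hence every trajectory that starts at a nonzero point of $\cB\cap\cC$ leaves $\cB$ and converges. By oddness, the same holds for $\cB\cap(-\cC)$.

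Finally, by~\eqref{eq:image} at the origin, $J=DM(0)$ maps $\cC\setminus\{0\}$ into the interior of $\cC$. By the Perron--Frobenius theorem for cones~\cite{Van}, $J$ has a simple positive eigenvalue that strictly dominates all others in modulus, and its eigenvector is interior to $\cC$. So for every $y$ outside a hyperplane there is $k$ such that $J^ky$ is interior to $\cC$ or to $-\cC$. Since $M^k(ry)/r\to J^ky$ as $r\to0$, the trajectory from $ry$ converges for all sufficiently small $r$. Dominated convergence over $y\in B_1$ proves (ii).
\end{proof}

\section{Proofs of Theorems~\ref{thm:all} and~\ref{thm:em}}\label{app:low}

Scale so that $s=1$. The smoothed noise is $\xi=Y+G$. Here $Y$ is even and log-concave, it is independent of $G$, and its covariance is at most $\epsilon^2I$ with $\epsilon=\sqrt2\,\sigma/s$. In this section $V=-\log f_s$. Expanding the Gaussian density gives
\begin{equation}\label{eq:tilt}
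V(\xi+y)-V(\xi)=\langle y,\xi\rangle+\tfrac12|y|^2-\Lambda(y),\qquad
\Lambda(y)=\log\E\big[e^{\langle y,Y\rangle}\mid\xi\big].
\end{equation}
Since $\Lambda$ is convex, $0\preceq\nabla^2V\preceq I$. In the original units, this says that
\begin{equation}\label{eq:kappa}
f_s\in\mathcal F_{\sigma_s}\text{ is $\kappa$-smooth, where }\sigma_s^2=2\sigma^2+s^2\text{ and }\kappa=1+2\sigma^2/s^2.
\end{equation}

Fix $A=6C_0$. In Sections~\ref{app:compare} and~\ref{app:dyn} we assume that $0<a\le A$ and that $\epsilon\le\epsilon_0$, where $\epsilon_0\le1$ is a sufficiently small universal constant.

\subsection{Comparison with the Gaussian Update}\label{app:compare}

Let $M_0(\beta)=\E[(z+G)\tanh\langle\beta,z+G\rangle]$ be the Gaussian update.

\begin{lemma}\label{lem:compare}
For $T\in\{M,N\}$ and $|\beta|\le3A$,
\[
\|DT(\beta)-DM_0(\beta)\|\le C\epsilon\,(a^2+|\beta|^2).
\]
\end{lemma}

\begin{proof}
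\emph{Step 1: bounds on $\Lambda$.}
Let $|y|\le4A$, $0\le j\le5$ and $p\le8$. For unit vectors $u_1,\dots,u_j$, we claim that
\begin{equation}\label{eq:Lambda}
\|\partial_{u_1}\cdots\partial_{u_j}\Lambda(y)\|_p\le C\epsilon.
\end{equation}
For $j\ge1$, the derivative is a joint cumulant of the variables $\langle u_i,Y\rangle$ under the conditional law of $Y$ tilted by $e^{\langle y,Y\rangle}$. By H\"older's and Jensen's inequalities, its absolute value is at most
\[
C\sum_{i\le j}\E\big[|\langle u_i,Y\rangle|^je^{\langle y,Y\rangle}\mid\xi\big]\;\E\big[e^{-\langle y,Y\rangle}\mid\xi\big].
\]
Conditional expectation contracts $L^{2p}$. So by~\eqref{eq:tail} this expression has $L^p$ norm at most $C\epsilon^j$ when $\epsilon$ is small. The case $j=0$ follows by integrating from $\Lambda(0)=0$. These bounds also justify the differentiations under the expectation below.

\emph{Step 2: three derivatives.}
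Regard the updates as functions of $(z,\beta)\in B_A\times B_{3A}$, and measure their derivatives in multilinear operator norm. By~\eqref{eq:tilt}, for a unit vector $u$,
\begin{gather*}
\langle u,M\rangle=\E\big[\langle u,z+G+Y\rangle\tanh(\langle\beta,z+G\rangle+\Delta)\big],\\
\Delta=\langle\beta,Y\rangle-\tfrac12\Lambda(z+\beta)+\tfrac12\Lambda(z-\beta).
\end{gather*}
By~\eqref{eq:Lambda}, $\Delta$ and its directional derivatives up to order three are $O(\epsilon)$ in $L^5$. Differentiate the integrand at most three times in unit directions. The result is a sum of boundedly many terms. Each is a bounded Lipschitz function of $\langle\beta,z+G\rangle+\Delta$, multiplied by at most four other factors. Every factor is $O(1)$ in $L^5$, and it changes by $O(\epsilon)$ in $L^5$ when $Y$ and $\Delta$ are set to zero. By H\"older's inequality, the derivatives of $M$ up to order three are bounded by $C$, and those of $M-M_0$ by $C\epsilon$.

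For standard EM, evenness lets us integrate over one cluster. With $t=t_\beta(z+\xi)$, formula~\eqref{eq:tilt} gives $\nabla_bQ(b\mid\beta)=M-b+\Psi(z,\beta,b)$, where
\[
\Psi=-\tfrac12\E\big[(1+t)\nabla\Lambda(z-b)-(1-t)\nabla\Lambda(z+b)\big].
\]
The same argument bounds $\Psi$ and its derivatives up to order three by $C\epsilon$, for $|b|\le3A$. Since $|M|\le A+2$, the map $b\mapsto M+\Psi$ is a contraction of $B_{3A}$ into its interior. Its fixed point is a nondegenerate critical point of the concave function $Q$, so it is the unique maximizer $N$. Implicit differentiation of $N=M+\Psi(z,\beta,N)$ bounds the derivatives of $N-M$ up to order three by $C\epsilon$.

\emph{Step 3: cancellation at the origin.}
Let $E=T-M_0$. Each of the three updates fixes $\beta=0$ and $\beta=z$; for $N$, the second fact follows from $\E\nabla V(\xi)=0$. Hence $E(z,0)=E(z,z)=0$ for all $z$, and all first derivatives of $E$ vanish at $(0,0)$. Since $E(-z,-\beta)=-E(z,\beta)$, so do all second derivatives. Taylor's theorem for $D_\beta E$ completes the proof.
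\end{proof}

\subsection{Dynamics near the Gaussian Update}\label{app:dyn}

We record three facts about $M_0$, valid for $|\beta|\le3A$. Put $X=z+G$ and $t=\tanh\langle\beta,X\rangle$. Gaussian integration by parts gives the first identity in
\begin{equation}\label{eq:G1}
M_0(\beta)=z\,\E t+\beta\,\E[1-t^2],\qquad|\E t|\le a|\beta|,\qquad\E[1-t^2]\le1-c_1|\beta|^2.
\end{equation}
The bound on $\E t$ holds because $\tanh$ is odd and $1$-Lipschitz. The last bound holds because $|\langle\beta,X\rangle|\ge|\beta|/2$ with probability at least $3/5$. Next, $DM_0(\beta)=\E[XX^{\mathsf T}(1-t^2)]$, so
\begin{equation}\label{eq:G2}
\|DM_0(\beta)-I-zz^{\mathsf T}\|\le C|\beta|^2,\qquad cI\preceq DM_0(\beta)\preceq(1+A^2)I.
\end{equation}
For the lower bound, note that for a unit vector $u$, both $|\langle u,X\rangle|\ge1/2$ and $|\langle\beta,X\rangle|\le C$ hold with probability at least $1/2$. Finally, by~\cite[Theorem 2]{DTZ}, if $\langle\beta,z\rangle>0$ then
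\begin{equation}\label{eq:G3}
|M_0(\beta)-z|\le\exp\Big(-\tfrac12\min\big\{|\beta|,\ \langle\beta,z\rangle/|\beta|\big\}^2\Big)\,|\beta-z|.
\end{equation}
By oddness and continuity, $M_0$ never increases $\err$.

\begin{proposition}\label{prop:low}
There are universal $\rho,\gamma>0$ with the following property. Put
\[
\cB=\{|\beta_1|\le\rho a,\ |\beta_\perp|\le\rho a\},\qquad\cG=\{|\beta-z|\le(1-\rho/2)a\}.
\]
Let $T$ be an odd $C^1$ map with $\|DT-DM_0\|\le\gamma a^2$ on $B_{2a}$. Then (E1) and (E2) hold on $\cB$ with $\theta=1$ and $\lambda=1+a^2/2$. Moreover, $T(\cB)\subseteq\cB\cup\cG\cup(-\cG)$, $T(\cG)\subseteq\cG$, and
\begin{equation}\label{eq:contr2}
|T(\beta)-z|\le(1-\rho^2a^2/32)\,|\beta-z|+|T(z)-z|\qquad(\beta\in\cG).
\end{equation}
\end{proposition}

\begin{proof}
We choose $\rho$ small in terms of $A$, and then $\gamma$ small in terms of $\rho$. On $B_{2a}$ we have $|T-M_0|\le2\gamma a^3$.

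Let $\beta\in\cB$. By~\eqref{eq:G1},
\[
|T(\beta)_\perp|\le|\beta_\perp|-c_1|\beta_\perp|^3+2\gamma a^3.
\]
If $|\beta_\perp|\le\rho a/2$, this is at most $\rho a/2+2\gamma A^2a$. Otherwise it is at most $\rho a-c_1\rho^3a^3/8+2\gamma a^3$. Both are at most $\rho a$, which proves (E1).

By~\eqref{eq:G2}, $DT(\beta)=I+a^2(e_1e_1^{\mathsf T}+S)$ with $\|S\|\le C\rho^2+\gamma\le1/4$. If $|v_\perp|\le v_1$, then $|Sv|\le v_1/2$. Hence
\[
(DT(\beta)v)_1\ge(1+a^2/2)v_1\ge|(DT(\beta)v)_\perp|,
\]
which is (E2).

Also $|T(\beta)|\le(2+A^2)|\beta|\le a$. If $T(\beta)\notin\cB$, then $|T(\beta)_1|>\rho a$, and so
\[
\err(T(\beta))^2\le(1-\rho)^2a^2+\rho^2a^2\le(1-\rho/2)^2a^2.
\]
Thus $T(\beta)\in\cG\cup(-\cG)$.

Finally, let $\beta\in\cG$. Both $|\beta|$ and $\langle\beta,z\rangle/|\beta|$ are at least $\rho a/2$. By~\eqref{eq:G3},
\[
|M_0(\beta)-z|\le(1-\rho^2a^2/16)|\beta-z|.
\]
Together with $|T-M_0|\le2\gamma a^3$, this gives $T(\cG)\subseteq\cG$. It also gives~\eqref{eq:contr2}, because $T-M_0$ is $\gamma a^2$-Lipschitz and $M_0(z)=z$.
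\end{proof}

\begin{proposition}\label{prop:near}
If $a\le A$ and $\epsilon\le\epsilon_0$, then LS-EM converges globally, and standard EM converges to $\pm z$ from almost every point of $B_\sigma$. Both satisfy~\eqref{eq:rate}.
\end{proposition}

\begin{proof}
Let $T\in\{M,N\}$. By Lemma~\ref{lem:compare}, for small $\epsilon_0$ we have
\begin{equation}\label{eq:half}
\|DT-DM_0\|\le\gamma a^2/2\qquad\text{on }B_{2a}.
\end{equation}
Since $T(z)=z$, Proposition~\ref{prop:low} and Lemma~\ref{lem:escape} give~\eqref{eq:rate} whenever $r\le\rho a$.

It remains to treat larger starting points. The ball $B_{A+2}$ contains $B_\sigma$ and $M(\R^d)$. It is invariant under $T$, because $|M_0|\le A+1$ and $|T-M_0|\le C\epsilon$ on it. We show that every trajectory in this ball reaches $\mathcal U=\cB\cup\cG\cup(-\cG)$.

By~\eqref{eq:G1} and Lemma~\ref{lem:compare},
\[
|T(\beta)|\le|\beta|\,(1-c_1|\beta|^2/2+2a^2).
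\]
So $|\beta|$ decreases geometrically while $|\beta|^2\ge8a^2/c_1$. The trajectory therefore eventually stays in $B_{Ka}$, where $K=(1+2A^2)\sqrt{8/c_1}$.

Consider $\Phi(\beta)=\err(\beta)+|\beta_\perp|$. Neither term is increased by $M_0$. If $\beta\notin\mathcal U$, then $|\beta|\ge\rho a$ and $\err(\beta)\ge a/2$, and there are two cases.
\begin{itemize}[nosep]
\item If $|\beta_\perp|\ge|\beta|/2$, then by~\eqref{eq:G1} the map $M_0$ reduces $|\beta_\perp|$ by at least $ca^3$.
\item Otherwise $|\langle\beta,z\rangle|/|\beta|\ge a/2$, and by~\eqref{eq:G3} it reduces $\err(\beta)$ by at least $ca^3$.
\end{itemize}
Along the trajectory in $B_{Ka}$ we have $|T-M_0|\le C\epsilon a^3$. For small $\epsilon_0$, each step of $T$ outside $\mathcal U$ therefore reduces $\Phi$ by at least $ca^3/2$. As $\Phi\ge0$, the trajectory reaches $\mathcal U$.

By Proposition~\ref{prop:low}, it then either converges to $\pm z$ or lies in the null set $\Gamma=\bigcap_k\cB_k$. By~\eqref{eq:G2} and Lemma~\ref{lem:compare}, $DT$ is invertible on $B_{A+2}$. Preimages of null sets in this ball are therefore null, and almost every trajectory avoids $\Gamma$. Every periodic orbit of $M$ other than $\pm z$ lies in $\Gamma$, so it is unstable by Lemma~\ref{lem:escape}.
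\end{proof}

\subsection{Completing the Proofs}

Return to the original units. Put $C_*=\sqrt2/\epsilon_0$, and take $C_1$ much larger than $C_*$. Theorem~\ref{thm:em} is contained in Proposition~\ref{prop:near}. For Theorem~\ref{thm:all} there are three cases.

If $s\ge C_*\sigma$ and $|\beta^*|\le As$, Proposition~\ref{prop:near} applies.

If $s\ge C_*\sigma$ and $|\beta^*|>As$, then~\eqref{eq:kappa} gives $\kappa\le2$ and $|\beta^*|/\sigma_s\ge A/\sqrt2\ge2C_0\log^24$. So Theorem~\ref{thm:smooth}(i) applies to $f_s$.

If $s<C_*\sigma$, then~\eqref{eq:noise} forces $\eta$ to be large. By~\eqref{eq:kappa} and~\eqref{eq:noise},
\[
\kappa\le(C_*^2+2)\frac{\sigma^2}{s^2}\le\frac{C_*^2+2}{C_1^2}\cdot\frac{1+\eta}{\log^2(2+\eta)}.
\]
Hence $2\kappa\le2+\eta$, and $\kappa\log^2(2\kappa)\le(C_*^2+2)(1+\eta)/C_1^2$. On the other hand, $|\beta^*|/\sigma_s\ge\eta/\sqrt{C_*^2+2}$. For large $C_1$, Theorem~\ref{thm:smooth}(i) applies again.

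Since $\log^2(2+\eta)\le1+\eta$ for all $\eta\ge0$, the choice $s=C_1\sigma$ always satisfies~\eqref{eq:noise}. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Scale so that $s=1$. Then $a=\eta/C_1$, and the noise $\xi\sim f_s$ has covariance at most $2I$. Its potential $V$ has a $1$-Lipschitz gradient, with $\nabla V(0)=0$. Since $x\,t_\beta(x)$ is even in $x$, we may assume that $X^i=z+\xi^i$. Write $\E_n$ for the sample average. The assumption on $n$ implies that $n\ge Cd\log^3(n/\delta)$ and $n\ge a$.

\begin{lemma}[Uniform Concentration of the Jacobian]\label{lem:unif}
With probability at least $1-\delta/3$,
\[
\sup_{|\beta|\le2a}\|D\widehat M(\beta)-DM(\beta)\|\le C(1+a)^2\sqrt{d/n}\,\log(n/\delta).
\]
\end{lemma}

\begin{proof}
With probability at least $1-\delta/6$,
\begin{equation}\label{eq:cov}
\max_i|\xi^i|\le C\sqrt d\log(n/\delta)\qquad\text{and}\qquad\|\E_n\,\xi\xi^{\mathsf T}\|\le C.
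\end{equation}
The first bound is~\eqref{eq:tail} applied to each coordinate. The second follows by applying the matrix Chernoff inequality~\cite[Theorem 1.1]{Tro} to the vectors truncated at that radius.

Fix $\beta\in B_{2a}$ and unit vectors $u,v$. In the notation of~\eqref{eq:jac}, put
\[
P=\frac{\langle u,z+\xi\rangle}{C(1+a)},\qquad Z=\frac{\omega H}{C(1+a)}.
\]
We have $|H|\le|\langle\nabla V(\xi),v\rangle|+3a$. By~\eqref{eq:tail} and Lemma~\ref{lem:incr}, we can choose $C$ so that $\E e^{|P|}\le2$ and $\E e^{Z^2}\le2$. Split $Z=Z'+Z''$, where $Z'=Z\one\{Z^2\le2\log n\}$.

Let $1\le D\le n$. By Bernstein's inequality~\cite[Theorem 2.8.1]{Ver}, with probability at least $1-2e^{-D}$,
\[
|(\E_n-\E)PZ'|\le C\sqrt{D\log n/n}.
\]
Also $\E e^{(Z'')^2/2}\le1+2/n$. Hence $\E(Z'')^2\le4/n$, and by Markov's inequality $\E_n(Z'')^2\le2(D+2)/n$ with probability at least $1-e^{-D}$. On these events and~\eqref{eq:cov}, the Cauchy--Schwarz inequality gives
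\[
|(\E_n-\E)PZ|\le C\sqrt{D\log n/n}.
\]

Take $D=Cd\log(n/\delta)$. Apply a union bound over $1/4$-nets of the sphere for $u$ and $v$, and over an $n^{-5}$-net of $B_{2a}$ for $\beta$. The Jacobian of $\beta\mapsto x\,t_\beta(x)$ is Lipschitz on $B_{2a}$ with constant $C(1+a+|x|)^3$. This constant is at most $Cn^3$ in expectation, and also at every sample point under~\eqref{eq:cov}. The bound therefore extends from the net to all of $B_{2a}$.
\end{proof}

By the assumption on $n$, the bound of Lemma~\ref{lem:unif} is at most $c\min(a^2,1/a)$, with $c$ as small as we wish. If $a>A$, then $\widehat M$ satisfies the hypothesis of Proposition~\ref{prop:high}, after a change of scale by $\sigma_s\in[1,\sqrt2]$. If $a\le A$, then by~\eqref{eq:half} it satisfies the hypothesis of Proposition~\ref{prop:low}.

Condition on the data and apply Lemma~\ref{lem:escape}. With probability at least $1-\delta/3$, the iterates leave $\cB$ within
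\[
k_0=C(1+a^{-2})\log\frac{da}{r\delta}
\]
steps. Put $\nu=c\min(1,a^2)$. By~\eqref{eq:contr1} or~\eqref{eq:contr2}, for $k\ge k_0$,
\begin{equation}\label{eq:final}
\err(\beta^k)\le(1-\nu)^{k-k_0}a+|\widehat M(z)-z|/\nu.
\end{equation}

It remains to bound the deviation at the single point $z$. Let $X=z+\xi$. By self-consistency,
\[
n\,\E|\widehat M(z)-z|^2=\E|X\,t_z(X)|^2-a^2\le\E|X|^2-a^2\le2d.
\]
If $a\le1$, then~\eqref{eq:quad} gives $|t_z(X)|\le|\langle\nabla V(\xi),z\rangle|+a^2$. Thus $\|t_z(X)\|_4\le Ca$, and $\E|X\,t_z(X)|^2\le Cda^2$. By Markov's inequality, with probability at least $1-\delta/3$,
\[
|\widehat M(z)-z|\le C\min(1,a)\sqrt{d/(n\delta)}.
\]
Substitute this into~\eqref{eq:final}. The first term there is at most $1/n$ after $C\nu^{-1}\log n$ further steps. Since $d\le n$ and $\eta\le n$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

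Put $\alpha=1/5$, and define
\[
K_h=[-0.3,-0.1]\times[0.4,\ h+1],\qquad K_h'=[-0.3,-0.1]\times[0.3h,\ 0.75h].
\]
We claim that $M(K_h)\subseteq K_h'$ when $h$ is large enough and $s^2h$ is small enough.

The theorem follows from the claim. Indeed, $K_h'\subseteq K_h$, and $\err\ge h/4\ge|\beta^*|/5$ on $K_h'$. By oddness, $-K_h$ is a trap as well. The disk $B_\sigma$ has area $\pi/3$. It contains the rectangle $[-0.3,-0.1]\times[0.4,0.45]$ and its negative, whose total area is $0.02$.

Suppose that the claim fails. Then there is a sequence of parameters with $h\to\infty$ and $s^2h\to0$, together with points $\beta\in K_h$, such that $M(\beta)\notin K_h'$. Passing to a subsequence, we may assume that
\[
\beta_1\to-b\ \text{ with }b\in[0.1,0.3],\qquad\tanh(\sqrt6\,\beta_2)\to\theta\in[3/4,1].
\]

The smoothed potential has the form $U_s(x_1)+\widetilde U_s(x_2)$. As $s\to0$, we have $U_s\to\log2$ on $(-1,1)$. The Gaussian tail estimate gives $s^2U_s(x)\to\frac12(|x|-1)_+^2$ on $\R$. Both limits are locally uniform, because the functions are convex. The Laplace potential is Lipschitz, so $\widetilde U_s(x)=\sqrt6|x|+\text{const}+O(s)$ uniformly in $x$. In particular, the second coordinate contributes only $O(h)=o(s^{-2})$ to the log-likelihood ratio.

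Write $X=\beta^*+\xi+sG$ with $\xi\sim f$. Then $X_2\to\infty$ and $X_1\to x:=\alpha+\xi_1$, which is uniform on $[\alpha-1,\alpha+1]$. By the preceding limits, almost surely
\[
t_\beta(X)\to t_\infty=
\begin{cases}
-1,&x>1-b,\\
\theta,&|x|<1-b,\\
1,&x<b-1.
\end{cases}
\]
The first case has probability $q=(\alpha+b)/2\in[0.15,0.25]$. By dominated convergence,
\[
M(\beta)_2/h\to\E t_\infty\in[\theta(1-q)-q,\ 1-2q]\subseteq[0.31,\ 0.7].
\]
For the first coordinate,
\[
M(\beta)_1\to\E[x\,t_\infty]=\alpha-\int_{1-b}^{1+\alpha}x\,dx-(1-\theta)\,\E\big[x\one\{|x|<1-b\}\big]
=-\big(b+\mu(\alpha-b)\big),
\]
where
\[
\mu=\frac{\alpha+b}2+(1-\theta)\frac{2-\alpha-b}4\,\one\{b<\alpha\}\in(0,1).
\]
Since $\alpha\in(0.1,0.3)$, this limit lies in $(-0.3,-0.1)$. Hence $M(\beta)\in K_h'$ far enough along the sequence, which is a contradiction. \qed

\end{document}
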